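# A prediction-correction primal-dual hybrid gradient method with R-quadratic convergence on every solvable subanalytic convex program

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The prediction-correction primal-dual hybrid gradient (PC-PDHG) method of Bing, Sui and Sun converges for linearly constrained convex programs that have a saddle point, but it may do so sublinearly. We keep its parameter range and add a vanishing regularization and an extrapolation step with finite-difference corrections. The objective is still accessed only through proximal subproblems. The new method converges whenever a saddle point exists. If the data are subanalytic, for instance semialgebraic, and the problem has a solution, then the primal iterates converge R-quadratically with bounded work per iteration. No constraint qualification, error bound, strict complementarity or uniqueness is assumed, and a duality gap is allowed. Thus accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ subproblems in exact arithmetic, with a constant depending on the problem. We also show that no deterministic method based on these subproblems can improve this order, or converge superlinearly for all convex data.

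**KEYWORDS:** contraction method, global convergence, quadratic convergence, degenerate problem, Puiseux expansion

**MSC2010:** 90C25 90C30 65K05

## INTRODUCTION

Given a convex function $\theta:\mathbb R^n\to\mathbb R$, a closed convex set $\mathscr X\subseteq\mathbb R^n$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, we study the problem

$$\min\{\theta(x)\mid Ax=b\ (\text{or}\geqslant b),\ x\in\mathscr X\}.\tag{1}$$

Its solution set $\mathscr X^*$ is always assumed to be nonempty. Basis pursuit, nuclear norm minimization and semidefinite programming all have this form. Put $\Lambda=\mathbb R^m$ for equality constraints and $\Lambda=\mathbb R^m_+$ for inequality constraints. Let $\mathscr W=\mathscr X\times\Lambda$, $w=(x,\lambda)$ and

$$\mathscr L(x,\lambda)=\theta(x)-\langle\lambda,Ax-b\rangle .$$

One step of the primal-dual hybrid gradient (PDHG) method [1] sends $w$ to $\tilde w=(\tilde x,\tilde\lambda)$, where

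$$\begin{aligned}\tilde x&=\arg\min_{x'\in\mathscr X}\Big\{\mathscr L(x',\lambda)+\frac r2\|x'-x\|^2\Big\},\\ \tilde\lambda&=\arg\max_{\lambda'\in\Lambda}\Big\{\mathscr L(\tilde x,\lambda')-\frac s2\|\lambda'-\lambda\|^2\Big\}.\end{aligned}\tag{2}$$

Repeating (2) need not give a convergent sequence, so the step is extrapolated or corrected [2,3]. Bing, Sui and Sun [4] use (2) as a prediction and correct it by

$$w^+=P_{\mathscr W}[w-\gamma\alpha d],\qquad \alpha=\frac{\langle w-\tilde w,Q(w-\tilde w)\rangle}{\|Q(w-\tilde w)\|^2},\qquad Q=\begin{pmatrix}rI_n&A^{\mathrm T}\\0&sI_m\end{pmatrix}.\tag{3}$$

Here $d=(\tilde\xi-A^{\mathrm T}\tilde\lambda,\,A\tilde x-b)$, and $\tilde\xi\in\partial\theta(\tilde x)$ is the subgradient in the optimality condition of (2). Their main theorem states that this PC-PDHG method converges to a saddle point of $\mathscr L$ if

$$r,s>0,\qquad rs>\|A^{\mathrm T}A\|/4,\qquad 0<\gamma<2,\tag{4}$$

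and a constraint qualification holds which guarantees that a saddle point exists. It gives no rate.

Rates are known for related methods. Halpern's iteration, which can be applied to PDHG, makes the residual $O(1/k)$ [5,6]. For the distance to a solution, Hölder error bounds, which hold for semialgebraic data, give rates that are in general sublinear [7]. Linear rates hold under Lipschitz error bounds or related regularity conditions [6,8]. Superlinear rates have been obtained by quasi-Newton corrections under subregularity and differentiability at the limit [9]. Methods using generalized derivatives attain them under nonsingularity [10], sharpness [11], or an error bound with exponent above $1/2$ [12]. These conditions can fail even for $\theta(x)=x^4$.

Less is available when there is no saddle point. Malitsky [13] shows that cluster points of averaged PDHG iterates are optimal if the solution set is bounded and the objective is bounded below. Ryu, Liu and Yin [14] treat Douglas–Rachford splitting when there is no duality gap, and Ref. 15 treats the augmented Lagrangian method.

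We ask whether superlinear convergence needs any regularity of the solution at all. For subanalytic data it does not. We construct an extrapolated PC-PDHG (EPC-PDHG) method, in a *balanced* and a *full* version, and prove the following under (4).

1. For arbitrary convex data with a saddle point, the balanced version converges to the saddle point nearest to the initial point. The primal iterates of the full version converge to the nearest solution (Theorem 1).
2. If $\theta$ and $\mathscr X$ are subanalytic, the full version uses a bounded number of predictions per iteration, and there are $x^*\in\mathscr X^*$ and $C,c>0$ with
$$\|x^k-x^*\|\leqslant C\exp(-c\,2^k).\tag{5}$$
No saddle point is needed. If one exists, the balanced version has this rate for both primal and dual iterates (Theorem 2).
3. Among deterministic methods based on such predictions, the resulting count $O(\log\log(1/\varepsilon))$ is optimal, and it cannot be attained for general convex data (Theorem 3).

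To our knowledge, no method that sees the objective only through proximal subproblems was known to converge superlinearly on this class. The rate is asymptotic, assumes exact arithmetic, and has problem-dependent constants. It concerns a modified method, and Example 1 shows that a modification is necessary.

The method follows a regularization path and extrapolates it in a fractional power of the parameter. Extrapolation along penalty paths goes back to Fiacco and McCormick [16]. Fractional powers are the basis of the method of Morgan, Sommese and Wampler [17] for singular solutions of analytic systems. They also appear in interior-point methods for degenerate linear complementarity problems [18] and in the study of the semidefinite central path [19]. For problems given explicitly by polynomials, Renegar [20] obtains a $\log\log(1/\varepsilon)$ dependence by algebraic means. In our setting the equations are nonsmooth and are not given, and the fractional power is unknown. We handle this by a vanishing shift of the path and by a residual test that certifies each extrapolation.

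## PRELIMINARIES

This section collects the facts we use about monotone operators and subanalytic sets, and then describes the regularization path. The letters $C$ and $c$ denote positive constants that may change from line to line.

The projection onto $\mathscr W$ satisfies

$$\|P_{\mathscr W}(u)-z\|^2\leqslant\|u-z\|^2-\|u-P_{\mathscr W}(u)\|^2,\qquad \forall z\in\mathscr W.\tag{6}$$

With $N_{\mathscr W}$ denoting the normal cone, set

$$T(w)=\begin{pmatrix}\partial\theta(x)-A^{\mathrm T}\lambda\\Ax-b\end{pmatrix}+N_{\mathscr W}(w).$$

This operator is maximal monotone, and $\mathscr W^*=T^{-1}(0)$ is the set of saddle points of $\mathscr L$ on $\mathscr W$ [21]. If $\mathscr W^*$ is nonempty, it is the product of $\mathscr X^*$ and the dual solution set. We write $\theta^*$ for the optimal value and $\delta(x)=\|P_\Lambda(b-Ax)\|$ for the constraint violation. The following assumptions are in force only where stated.

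**(H₁)** The set $\mathscr W^*$ is nonempty.

**(H₂)** The set $\mathscr X$ and the graph of $\theta$ are subanalytic.

A set is subanalytic if, near every point of the ambient space, it is a projection of a bounded semianalytic set. It is globally subanalytic if its image under $u\mapsto(u_i/\sqrt{1+u_i^2})_i$ is subanalytic. A map has either property if its graph does. Assumption (H₂) covers all semialgebraic data, and also sums of real analytic and semialgebraic objectives, such as a logistic loss plus an $\ell_1$-norm. We use four known results [22–24].

**(S₁)** Semialgebraic sets and bounded subanalytic sets are globally subanalytic. So is every set defined from finitely many globally subanalytic sets by a first-order formula. A globally subanalytic subset of $\mathbb R$ is a finite union of points and intervals.

**(S₂)** (Łojasiewicz) Let $f,g$ be continuous subanalytic functions on a compact subanalytic set, with $g^{-1}(0)\subseteq f^{-1}(0)$. Then $|f|\leqslant C|g|^\kappa$ for some $\kappa\in(0,1]$.

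**(S₃)** (Puiseux) A bounded globally subanalytic map $f$ on $(0,\mu_0)$ has a limit $f_0$ at $0$, and $\|f(\mu)-f_0\|=O(\mu^\kappa)$ for some $\kappa>0$.

**(S₄)** (Puiseux with parameters) Let $U$ be an open ball and $f$ a bounded globally subanalytic map on $(0,\mu_0)\times U$. Then there are an integer $q\geqslant1$, an open ball $V\subseteq U$, a number $t_0>0$ and an analytic map $\Phi$ on $(-t_0,t_0)\times V$ such that $f(t^q,v)=\Phi(t,v)$ for $0<t<t_0$ and $v\in V$.

Statement (S₄) is Pawłucki's theorem [24]. It is applied to each component of $f$, after analytic cell decomposition has been used to shrink $U$ and $\mu_0$ so that $f$ is analytic.

Fix $w^0=(x^0,\lambda^0)\in\mathscr W$. For an integer $p\geqslant1$, a number $\mu\in(0,1]$ and a vector $v\in\mathbb R^{n+m}$, let

$$a=(a_x,a_\lambda)=w^0+\mu v,\qquad D=\operatorname{diag}(\mu^{1/p}I_n,\ \mu I_m),$$

$$\mathscr L_\mu(x,\lambda)=\mathscr L(x,\lambda)+\frac{\mu^{1/p}}2\|x-a_x\|^2-\frac\mu2\|\lambda-a_\lambda\|^2.$$

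The associated operator $T_\mu(w)=T(w)+D(w-a)$ is maximal monotone and strongly monotone with modulus $\mu$. Its unique zero is the saddle point of $\mathscr L_\mu$. We denote it by $z(\mu,v)=(x_\mu,\lambda_\mu)$, leaving $p$ implicit. Maximizing over $\lambda$ shows that $x_\mu$ is the unique minimizer over $\mathscr X$ of the convex function

$$\varphi(x)=\theta(x)+\frac{\mu^{1/p}}2\|x-a_x\|^2+\frac1{2\mu}\|P_\Lambda(\mu a_\lambda+b-Ax)\|^2,$$

and that

$$\mu\lambda_\mu=P_\Lambda(\mu a_\lambda+b-Ax_\mu).\tag{7}$$

Put $\bar x=P_{\mathscr X^*}(x^0)$ and, under (H₁), $\bar w=P_{\mathscr W^*}(w^0)$. The primal part of $\bar w$ is $\bar x$. The next lemma describes the path. Its second part is the classical convergence of Tikhonov regularization [21].

**Lemma 1** *Let $v$ range over the open unit ball.*

*(i) Along any sequence of triples $(p,\mu,v)$ with $\mu^{1/p}\to0$, every cluster point of $x_\mu$ lies in $\mathscr X^*$.*

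*(ii) If (H₁) holds and $p=1$, then $z(\mu,v)$ is bounded, and it tends to $\bar w$ as $\mu\to0$, uniformly in $v$.*

*(iii) If (H₁) or (H₂) holds, there is $p_0$ such that $\|x_\mu-x^0\|\leqslant\|\bar x-x^0\|+o(1)$ as $\mu\to0$, uniformly in $v$ and $p\geqslant p_0$. Under (H₁) one can take $p_0=1$.*

*(iv) If (H₂) holds, then for fixed $p$ and $\rho>0$ the set*

$$\{(\mu,v,z(\mu,v)):\ 0<\mu<1,\ \|v\|<1,\ \|x_\mu-x^0\|<\rho\}$$

*is globally subanalytic.*

*Proof*: (i) The set $S=\{x\in\mathscr X:\varphi(x)\leqslant\varphi(\bar x)\}$ is convex and contains $x_\mu$ and $\bar x$. The quantities $\|P_\Lambda(\mu a_\lambda+b-Ax)\|$ and $\delta(x)$ differ by at most $\mu\|a_\lambda\|$, and $\delta(\bar x)=0$. Hence every $x\in S$ satisfies

$$\theta(x)-\theta^*+\frac{\delta(x)^2}{4\mu}+\frac{\mu^{1/p}}2\big(\|x-a_x\|^2-\|\bar x-a_x\|^2\big)\leqslant\mu\|a_\lambda\|^2.\tag{8}$$

Along a subsequence on which $x_\mu$ converges, (8) gives $\delta(x_\mu)^2=O(\mu)$ and $\limsup\theta(x_\mu)\leqslant\theta^*$. Since $\mu\leqslant\mu^{1/p}\to0$, the limit is a solution.

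(ii) Write $z=z(\mu,v)$. From $\mu(a-z)\in T(z)$ and $0\in T(\bar w)$ we get $\langle a-z,z-\bar w\rangle\geqslant0$, so $\|z-a\|\leqslant\|\bar w-a\|$. Thus $z$ is bounded. Since the graph of $T$ is closed, every cluster point of $z$ as $\mu\to0$, with $v$ varying arbitrarily, belongs to $\mathscr W^*$. It is no farther from $w^0$ than $\bar w$ is, so it equals $\bar w$.

(iii) Let $\mathscr B$ be the closed ball with centre $x^0$ and radius $\|\bar x-x^0\|+1$. For some $\kappa\in(0,1]$,

$$\theta^*-\theta(x)\leqslant C\delta(x)^\kappa,\qquad\forall x\in\mathscr X\cap\mathscr B.\tag{9}$$

Under (H₁) this holds with $\kappa=1$, because a multiplier $\lambda^*$ gives $\theta^*-\theta(x)\leqslant\langle\lambda^*,b-Ax\rangle\leqslant\|\lambda^*\|\delta(x)$. Under (H₂) it follows from (S₂) with $f=\max\{\theta^*-\theta,0\}$ and $g=\delta$.

Set $\beta=\kappa/(2-\kappa)\leqslant1$. The maximum of $Ct^\kappa-t^2/(4\mu)$ over $t\geqslant0$ is a constant times $\mu^\beta$. For $p\geqslant2/\beta$ and $x\in S\cap\mathscr B$, inequalities (8) and (9) therefore give

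$$\|x-a_x\|^2\leqslant\|\bar x-a_x\|^2+C\mu^{\beta/2}.$$

Hence $\|x-x^0\|\leqslant\|\bar x-x^0\|+C\mu^{\beta/4}$. For small $\mu$, the convex set $S$ thus misses the boundary of $\mathscr B$. Since it contains $\bar x$, it lies inside $\mathscr B$, and the estimate applies to $x_\mu$. Under (H₁) this covers $p\geqslant2$, and (ii) covers $p=1$.

(iv) Let $\mathscr K=\{x\in\mathscr X:\|x-x^0\|\leqslant\rho\}$. By convexity, a point of $\mathscr X$ with $\|x-x^0\|<\rho$ minimizes $\varphi$ over $\mathscr X$ if and only if it does so over $\mathscr K$. The graph of $\theta$ over $\mathscr K$ is compact and subanalytic. The other terms of $\varphi$ and the relation (7) are semialgebraic in all variables. Now apply (S₁). □

## THE EPC-PDHG METHOD AND ITS GLOBAL CONVERGENCE

From now on, a *prediction* is the step (2) with $\mathscr L_\mu$ in place of $\mathscr L$. It is defined for every $w\in\mathbb R^{n+m}$. Its subproblems have the same form as those in (2), with proximal parameters $r+\mu^{1/p}$ and $s+\mu$. Their optimality conditions show that $\tilde w$ is characterized by

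$$R(w):=Q(w-\tilde w)\in T_\mu(\tilde w).\tag{10}$$

We use two corrections. The *contraction correction* is (3) with any direction satisfying

$$d\in T_\mu(\tilde w),\qquad R(w)-d\in N_{\mathscr W}(\tilde w).\tag{11}$$

The direction of Ref. 4 plus $D(\tilde w-a)$ satisfies (11), and so does $d=R(w)$.

The *secant correction* is a Steffensen-type step [25] that uses $n+m+1$ predictions:

$$w^+=w-B^{-1}R(w),\qquad Be_i=\frac{R(w+\eta e_i)-R(w)}\eta,\qquad\eta=\|R(w)\|.\tag{12}$$

Here the $e_i$ are the coordinate vectors. If $\eta=0$ or $B$ is singular, we set $w^+=w$. A point is accepted when

$$\|R(w)\|\leqslant\mu^{21}.\tag{13}$$

The numerical exponents here and below have not been optimized.

A *guess* is a triple $(p,q,v)$, where $p$ and $q$ are positive integers and $v$ is a rational vector with $\|v\|<1$. The method goes through a list of guesses $(p_\ell,q_\ell,v_\ell)$, $\ell\geqslant1$, with $p_\ell,q_\ell\leqslant\sqrt\ell$.

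- In the *full* version, every guess occurs infinitely often in the list.
- In the *balanced* version, all $p_\ell$ equal $1$, and every guess with $p=1$ occurs infinitely often.

The bound $\sqrt\ell$ can always be met by inserting copies of $(1,1,0)$. The lists depend only on $n+m$. For the current guess and $0<\nu\leqslant1/2$, define the nodes

$$\mathscr M(\nu)=\Big\{\nu\Big(1+\frac i{20q}\Big):i=0,1,\dots,20q\Big\}\subset[\nu,2\nu].$$

**Algorithm 1** (EPC-PDHG method)

Step 1: Initialization. Take $r,s,\gamma$ as in (4), a point $w^0\in\mathscr W$ and a list of guesses. Set $\nu_0=1$ and $k=\ell=0$.

Step 2: Contraction step. Increase $\ell$ by one, adopt the guess $(p,q,v)=(p_\ell,q_\ell,v_\ell)$, and set $\nu_{k+1}=\nu_k/2$. For each $\mu\in\mathscr M(\nu_{k+1})$, start from $w^0$ and alternate predictions and contraction corrections until (13) holds. Store the last predictor as $u_\mu=\tilde w$.

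Step 3: Update. Increase $k$ by one and set $w^k=(x^k,\lambda^k)=u_{\nu_k}$. Compute the vector polynomial $\Pi$ of degree at most $20q$ with

$$\Pi(\mu^{1/q})=\mu u_\mu,\qquad\forall\mu\in\mathscr M(\nu_k).$$

Step 4: Extrapolation step. For each $\mu\in\mathscr M(\nu_k^2)$, start from $\Pi(\mu^{1/q})/\mu$, make four secant corrections, and then make one prediction. If (13) and $\|\tilde x-x^0\|\leqslant q$ hold at every node, store these predictors as $u_\mu$, set $\nu_{k+1}=\nu_k^2$, and go to Step 3. Otherwise discard them and go to Step 2.

**Remark 1** Step 4 uses at most $(20q+1)(4n+4m+5)$ predictions. By (4), the least eigenvalue $h$ of $(Q+Q^{\mathrm T})/2$ is positive. We put $L=\|Q\|^2/h$, so that $\alpha\geqslant1/L$ in (3).

The first lemma of this section shows that (13) certifies closeness to the path.

**Lemma 2** *Let $z=z(\mu,v)$. The map $R$ is an $L$-Lipschitz bijection of $\mathbb R^{n+m}$ with $R(z)=0$. Moreover,*

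$$R^{-1}(y)=z(\mu,\ v+\mu^{-1}D^{-1}y)+Q^{-1}y,\tag{14}$$

$$\|\tilde w-z\|\leqslant\|R(w)\|/\mu,\qquad\|w-\tilde w\|\leqslant\|R(w)\|/h.\tag{15}$$

*Proof*: By (10), $R(w)=y$ holds if and only if $y\in T_\mu(w-Q^{-1}y)$. Subtracting $y$ from $T_\mu$ amounts to replacing $a$ by $a+D^{-1}y$. This proves bijectivity, (14) and $R(z)=0$. The bounds (15) follow from the strong monotonicity of $T_\mu$ and of $Q$.

For two points $w_1,w_2$, put $u=(w_1-\tilde w_1)-(w_2-\tilde w_2)$, so that $Qu=R(w_1)-R(w_2)$. Monotonicity gives $\langle Qu,\tilde w_1-\tilde w_2\rangle\geqslant0$. Therefore

$$\|Qu\|^2/L\leqslant h\|u\|^2\leqslant\langle Qu,u\rangle\leqslant\langle Qu,w_1-w_2\rangle,$$

which yields the Lipschitz bound. □

The next lemma is the contraction estimate of Ref. 4, with the gain from strong monotonicity retained.

**Lemma 3** *If $R(w)\ne0$, the contraction correction satisfies*

$$\|w^+-z\|^2\leqslant(1-c_0\mu)\|w-z\|^2,\qquad c_0=\frac\gamma{2L}\min\{2,(2-\gamma)h\}.$$

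*Proof*: Write $\tau=\gamma\alpha$ and $y=R(w)$. By (6),

$$\|w^+-z\|^2\leqslant\|w-z\|^2-\|w-w^+\|^2-2\tau\langle w^+-z,d\rangle.$$

By (11), $\langle\tilde w-z,d\rangle\geqslant\mu\|\tilde w-z\|^2$ and $\langle w^+-\tilde w,d\rangle\geqslant\langle w^+-\tilde w,y\rangle$. Also,

$$2\tau\langle w-w^+,y\rangle-\|w-w^+\|^2\leqslant\tau^2\|y\|^2=\gamma\tau\langle w-\tilde w,y\rangle.$$

Combining these inequalities gives

$$\begin{aligned}\|w^+-z\|^2&\leqslant\|w-z\|^2-2\tau\mu\|\tilde w-z\|^2-(2-\gamma)\tau\langle w-\tilde w,y\rangle\\&\leqslant\|w-z\|^2-2c_0\mu\big(\|\tilde w-z\|^2+\|w-\tilde w\|^2\big).\end{aligned}$$

The last bracket is at least $\|w-z\|^2/2$. □

**Remark 2** By Lemmas 2 and 3, Step 2 always terminates, so Algorithm 1 generates an infinite sequence. Every stored point satisfies $\|u_\mu-z(\mu,v)\|\leqslant\mu^{20}$. The guess used to compute $w^k$ has index $\ell\leqslant k$. For this guess and $k\geqslant1$,

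$$\|w^k-z(\nu_k,v)\|\leqslant\nu_k^{20},\qquad\nu_k\leqslant\nu_{k-1}/2\leqslant2^{-k},\qquad p,q\leqslant\sqrt k.\tag{16}$$

**Theorem 1** *Suppose that (H₁) holds. In both versions of Algorithm 1, $x^k\to\bar x$. In the balanced version, $w^k\to\bar w$, and an iterate with $\operatorname{dist}(0,T(w^k))\leqslant\varepsilon$ is found within $O(\varepsilon^{-1}\log^{3/2}(1/\varepsilon))$ predictions as $\varepsilon\to0$.*

*Proof*: By (16), $\nu_k^{1/p}\leqslant2^{-\sqrt k}\to0$. Lemma 1(iii) gives $\limsup\|x^k-x^0\|\leqslant\|\bar x-x^0\|$, and Lemma 1(i) shows that all cluster points are solutions. Hence $x^k\to\bar x$. In the balanced version, Lemma 1(ii) gives $w^k\to\bar w$.

For the count, (10) and (13) with $p=1$ yield

$$\operatorname{dist}(0,T(w^k))\leqslant\nu_k^{21}+\nu_k\|w^k-a\|\leqslant C_1\nu_k.$$

Let $\varepsilon<C_1$, and let $k$ be the first index with $C_1\nu_k\leqslant\varepsilon$. Then $k=O(\log(1/\varepsilon))$. Every $\nu_j$ with $j\leqslant k$ that is produced by Step 2 exceeds $\varepsilon/(2C_1)$. These numbers decrease geometrically, so their reciprocals sum to $O(1/\varepsilon)$.

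Each such step has $O(\sqrt k)$ nodes. By Lemmas 2 and 3 and the boundedness of $z(\mu,v)$, each node takes $O(\nu_j^{-1}\log(1/\varepsilon))$ predictions. Step 4 is entered at most $k$ times and contributes $O(k^{3/2})$ predictions in total. Adding these counts proves the claim. □

**Remark 3** This count is not an improvement on Halpern's iteration [5]. It shows that the acceleration proved below costs only a logarithmic factor on general convex problems.

## QUADRATIC CONVERGENCE

We now prove that, for subanalytic data, Step 4 eventually always succeeds. Call a guess $(p,q,v)$ *regular* if the following hold for all small $\mu>0$:

- $\|x_\mu-x^0\|\leqslant q-1$;
- for all $v'$ in a fixed neighbourhood of $v$,

$$\mu\,z(\mu,v')=\Phi(\mu^{1/q},v'),\tag{17}$$

where $\Phi$ is analytic in a neighbourhood of $(0,v)$.

**Lemma 4** *Under (H₂) a regular guess exists. Under (H₁) and (H₂) there is one with $p=1$.*

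*Proof*: Take $p=p_0$ from Lemma 1(iii), with $p=1$ if (H₁) holds, and let $\rho=\|\bar x-x^0\|+1$. There is $\mu_0\in(0,1)$ such that $\|x_\mu-x^0\|<\rho$ whenever $\mu<\mu_0$ and $\|v\|<1$. On this set, the map $(\mu,v)\mapsto\mu z(\mu,v)$ is globally subanalytic by Lemma 1(iv) and bounded by (7).

Now (S₄) gives $q$, $V$ and $\Phi$. For a positive integer $j$, we may replace $q$ by $jq$ and $\Phi(t,\cdot)$ by $\Phi(t^j,\cdot)$. Hence we may assume that $q\geqslant\rho+1$. Any rational $v\in V$ completes a regular guess. □

The prediction map may be nondifferentiable at every solution of (1), and even along the whole unshifted path. The shift $v$ deals with this. By (14), smoothness of the path in $v$ gives smoothness of $R^{-1}$ in $y$. The powers of $\mu$ in the resulting estimates do not depend on the problem.

**Lemma 5** *Fix a regular guess. For all sufficiently small $\mu$, the secant correction satisfies*

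$$\|w^+-z\|\leqslant\mu^{-7}\|w-z\|^2\qquad\text{whenever }\|w-z\|\leqslant\mu^7,$$

*where $z=z(\mu,v)$.*

*Proof*: Since $\|D^{-1}\|=1/\mu$, formulas (14) and (17) give, for $\|y\|\leqslant c\mu^2$,

$$R^{-1}(y)=\mu^{-1}\Phi(\mu^{1/q},\ v+\mu^{-1}D^{-1}y)+Q^{-1}y.$$

The second derivatives of $\Phi$ are bounded near $(0,v)$. Hence those of $R^{-1}$ are bounded by $C\mu^{-5}$ on this ball. Let $J$ be the derivative of $R^{-1}$ at $0$. We apply Taylor's formula at $y=R(u)$ and use $\|R(u)\|\leqslant L\|u-z\|$ to obtain

$$\|u-z-JR(u)\|\leqslant C\mu^{-5}\|u-z\|^2\qquad\text{if }\|u-z\|\leqslant c\mu^2/L.\tag{18}$$

Put $E=\|w-z\|\leqslant\mu^7$. If $E=0$, then $w^+=z$. Otherwise Lemma 2 gives $c\mu E\leqslant\eta\leqslant LE$. For small $\mu$, inequality (18) applies to $w$ and to every $w+\eta e_i$. Subtracting the two expansions and dividing by $\eta$ gives

$$\|JB-I\|\leqslant C\mu^{-5}E^2/\eta\leqslant C\mu^{-6}E\leqslant\tfrac12.$$

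Thus $JB$ and $B$ are invertible, and $\|(JB)^{-1}\|\leqslant2$. Finally,

$$w^+-z=(JB)^{-1}\big[(JB-I)(w-z)+(w-z-JR(w))\big].$$

Its norm is at most $C\mu^{-6}E^2$, which is at most $\mu^{-7}E^2$ for small $\mu$. □

The next lemma shows that the extrapolated points land in this region.

**Lemma 6** *For each regular guess there is $\bar\nu>0$ such that Step 4 succeeds whenever it is entered with this guess and with $\nu_k\leqslant\bar\nu$.*

*Proof*: Write $\nu=\nu_k$ and $\mathscr I=[0,(2\nu)^{1/q}]$. The interpolation abscissae are $\nu^{1/q}(1+i/(20q))^{1/q}$. By scaling, their Lagrange basis polynomials are bounded on $\mathscr I$ by a constant depending only on $q$.

For small $\nu$, the polynomial interpolating the exact values of $\Phi(\cdot,v)$ differs from this function on $\mathscr I$ by at most $C\nu^{(20q+1)/q}$. This is the usual remainder formula, applied to each component. By Remark 2 and (17), the data $\mu u_\mu$ differ from the exact values by at most $(2\nu)^{21}$. Hence

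$$\|\Pi(t)-\Phi(t,v)\|\leqslant C\nu^{20},\qquad\forall t\in\mathscr I.$$

Let $\mu\in\mathscr M(\nu^2)$, so that $\nu^2\leqslant\mu\leqslant\nu$. For small $\nu$, the starting point in Step 4 satisfies

$$\|\Pi(\mu^{1/q})/\mu-z(\mu,v)\|\leqslant C\nu^{20}/\mu\leqslant C\mu^9\leqslant\mu^8.$$

By Lemma 5, the errors after the four secant corrections are at most $\mu^9$, $\mu^{11}$, $\mu^{15}$ and $\mu^{23}$. The final point therefore satisfies $\|R(w)\|\leqslant L\mu^{23}\leqslant\mu^{21}$. By (15) and regularity, $\|\tilde x-x^0\|\leqslant\mu^{20}+q-1\leqslant q$. Both tests are passed. □

We can now prove the main result.

**Theorem 2** *Suppose that (1) has a solution and that (H₂) holds. Let $r,s,\gamma$ satisfy (4), and let $w^0\in\mathscr W$ be arbitrary.*

*(i) For the full version of Algorithm 1, there are $x^*\in\mathscr X^*$ and $C,c>0$ such that $\|x^k-x^*\|\leqslant C\exp(-c\,2^k)$ for all $k$.*

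*(ii) If (H₁) also holds, the balanced version satisfies $\|w^k-\bar w\|\leqslant C\exp(-c\,2^k)$ for all $k$.*

*In both cases Step 2 is executed only finitely often, and the work per iteration is bounded. The stated error falls below $\varepsilon$ after $O(\log\log(1/\varepsilon))$ predictions, projections, arithmetic operations and root extractions.*

*Proof*: By Lemma 4, some regular guess occurs infinitely often in the list. Suppose that Step 2 is executed infinitely often. Since $\nu_k\to0$, this guess is eventually adopted with a scale below its threshold $\bar\nu$. By Lemma 6, Step 4 then succeeds. A success keeps the guess and decreases the scale, so Step 4 succeeds from then on. This is a contradiction.

Hence there are an index $K\geqslant1$ and a final guess $(p,q,v)$ such that all iterates after $w^K$ come from Step 4. The work per iteration is then bounded, and

$$\nu_k=\nu_K^{\,2^{k-K}}\leqslant2^{-2^{k-K}},\qquad\|x^k-x^0\|\leqslant q,\qquad\forall k>K.\tag{19}$$

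The final guess need not be regular, so we argue from the tests alone. For this guess, (16) and (19) show that the set

$$\{\mu\in(0,1):\|x_\mu-x^0\|<q+1\}$$

contains all $\nu_k$ with $k>K$. It is globally subanalytic by Lemma 1(iv), so by (S₁) it contains an interval $(0,\mu_1)$. On this interval $x_\mu$ is bounded and globally subanalytic. By (S₃), there are $x^*$ and $\kappa>0$ with $\|x_\mu-x^*\|=O(\mu^\kappa)$. Lemma 1(i) shows that $x^*\in\mathscr X^*$. Thus

$$\|x^k-x^*\|\leqslant\nu_k^{20}+C\nu_k^\kappa$$

for large $k$, and (19) proves (i).

In case (ii), the whole path $z(\mu,v)$ is bounded and tends to $\bar w$ by Lemma 1(ii). The same argument then applies to $z(\mu,v)$ in place of $x_\mu$. The operation count follows from the rates and the bounded work per iteration. □

**Remark 4** It is not necessary to know whether (H₁) holds. One may run the two versions side by side, alternating their predictions, and take $x$ from the full version and $\lambda$ from the balanced one.

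## EXAMPLES AND LOWER BOUNDS

We give two analytic examples and then show that Theorem 2 is sharp in two respects. No numerical experiments are reported.

**Example 1** Consider $\min x^4$ subject to $x\geqslant-1$, with $\mathscr X=\mathbb R$, $r=s=\gamma=1$ and $w^0=(1,0)$. For the method of Ref. 4, induction gives $\lambda^k=\tilde\lambda^k=0$, $\alpha=1$ and

$$x^k=x^{k+1}+4(x^{k+1})^3.$$

Hence $(x^{k+1})^{-2}-(x^k)^{-2}\to8$, and $x^k\sim(8k)^{-1/2}$. That method needs of the order of $\varepsilon^{-2}$ predictions to reach $|x^k|\leqslant\varepsilon$. Algorithm 1 needs $O(\log\log(1/\varepsilon))$.

**Example 2** Let $\mathscr X$ be the cone of symmetric positive semidefinite $3\times3$ matrices, and consider the standard pathological program

$$\min\{X_{33}\mid X_{11}=0,\ X_{33}-X_{12}=1,\ X\in\mathscr X\}.$$

Feasibility forces $X_{12}=0$, so the optimal value is $1$. The solution set is unbounded. The Lagrangian is bounded below on $\mathscr X$ only if $\lambda_2=0$, so the dual value is $0$. There is no saddle point, the solution set is not bounded as Ref. 13 requires, and strong duality, assumed in Ref. 14, fails. Theorem 2(i) still gives R-quadratic convergence to a solution.

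For the lower bounds, consider $\min\{\theta(x)\mid x\geqslant-1,\ x\in\mathbb R\}$ and fix $r>0$. A *proximal method* chooses $u_k\in\mathbb R$ and $r_k\geqslant r$ deterministically from the earlier answers, and receives

$$x_k=\arg\min_{x\in\mathbb R}\Big\{\theta(x)+\frac{r_k}2(x-u_k)^2\Big\},\qquad k=1,2,\dots$$

This answer also determines the subgradient $r_k(u_k-x_k)$. Algorithm 1 and the method of Ref. 4 are proximal methods. An approximate solution reported after each answer can be included among the $u_k$, which at most doubles the number of queries. The proof below adapts the adversary arguments for root finding of Brent, Winograd and Wolfe [26], and for convex minimization of Nemirovski and Yudin [27].

**Theorem 3** *For every proximal method, the following hold, with $x^*$ denoting the unique solution.*

*(i) There is a strongly convex real analytic $\theta$ such that $|u_k-x^*|\geqslant|x_k-x^*|\geqslant\exp(-C2^k)$ for all $k$.*

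*(ii) There is a strongly convex $\theta$ with Lipschitz derivative such that $|u_k-x^*|\geqslant|x_k-x^*|\geqslant\exp(-Ck)$ for all $k$.*

*Proof*: We construct $g=\theta'$ as a uniform limit of functions $g_k$ with slopes in $[1/2,3/2]$, starting from $g_0(x)=x$. The $k$th query is answered using $g_k$, so that

$$u_k=x_k+g_k(x_k)/r_k.\tag{20}$$

All later functions will agree with $g_k$ at $x_k$, which makes the answers correct for $g$. In both constructions the zero $x^*$ of $g$ lies in $(-1,1)$. Then (20) gives

$$|u_k-x^*|\geqslant|x_k-x^*|\geqslant\tfrac23|g(x_k)|.$$

It remains to bound $|g(x_k)|$ from below. Put $\chi=2r/(2r+3)$.

(i) Let $\psi_k(x)=\prod_{j<k}\tanh(x-x_j)$ and $g_k=g_{k-1}\pm8^{-k}\psi_k$. Choose the sign so that

$$|g_k(u_k)|=|g_{k-1}(u_k)|+8^{-k}|\psi_k(u_k)|.$$

The earlier answers are preserved because $\psi_k(x_j)=0$ for $j<k$. The slope condition holds because $|\psi_k'|\leqslant k-1$. Since $|\tanh\zeta|\leqslant1$ for $|\operatorname{Im}\zeta|\leqslant\pi/4$, the series converges uniformly on a complex strip. Thus $g$ is analytic, and $|g(x)-x|\leqslant1/7$.

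Set $\sigma_j=\min\{1,|g(x_j)|\}$. If $|u_k-x_j|\leqslant\sigma_j/3$ for some $j<k$, then $|g_{k-1}(u_k)|\geqslant\sigma_j/2$. Otherwise $|\psi_k(u_k)|\geqslant\prod_{j<k}(\sigma_j/4)$. By (20), $|g(x_k)|\geqslant\chi|g_k(u_k)|$, so in both cases

$$\sigma_k\geqslant\chi\,32^{-k}\prod_{j<k}\sigma_j.$$

The sums $S_k=\sum_{j\leqslant k}\log(1/\sigma_j)$ therefore satisfy $S_k\leqslant2S_{k-1}+Ck$. Hence $S_k\leqslant C2^k$, which proves (i).

(ii) Let $\omega=\chi/5$ and $I_k=[t_k-\omega^k,t_k+\omega^k]$, with $t_0=0$. Given $u_k$, choose $t_k=t_{k-1}\pm\omega^{k-1}/5$ such that $|u_k-t_k|\geqslant\omega^{k-1}/5$. Then $I_k\subset I_{k-1}$.

Let $g_k$ be the continuous function that equals $g_{k-1}$ outside $I_{k-1}$, equals $x-t_k$ on $I_k$, and is affine on the two remaining intervals. The new slopes are $(1-\omega)/(1-\omega\pm1/5)$, which lie in $[4/5,4/3]$. By (20),

$$|x_k-t_k|\geqslant\chi|u_k-t_k|\geqslant\omega^k.$$

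So $x_k$ is outside the interior of $I_k$, where all later changes take place. It follows that $|g(x_k)|=|g_k(x_k)|\geqslant\omega^k$. □

## CONCLUSIONS

We have extended the PC-PDHG method by regularization and certified extrapolation, without changing its parameter range. The extended method converges for every convex problem with a saddle point. For subanalytic data, the existence of a solution alone gives R-quadratic convergence of the primal iterates with bounded work per iteration. The count $O(\log\log(1/\varepsilon))$ is optimal among deterministic proximal methods.

We have not bounded the iteration at which the quadratic phase begins, and it may be very large. The method also solves linear systems of order $n+m$ and relies on exact arithmetic. A version suited to finite precision, and an extension to sets that are not subanalytic, such as the exponential cone, remain open.

## REFERENCES

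1. Zhu M, Chan TF (2008) An efficient primal-dual hybrid gradient algorithm for total variation image restoration, CAM Report 08-34, UCLA, USA.
2. He BS (2015) PPA-like contraction methods for convex optimization: A framework using variational inequality approach. *J Oper Res Soc China* **3**, 391–420.
3. Chambolle A, Pock T (2011) A first-order primal-dual algorithm for convex problems with applications to imaging. *J Math Imaging Vis* **40**, 120–45.
4. Bing P, Sui J, Sun M (2018) A prediction-correction primal-dual hybrid gradient method for convex programming with linear constraints. *ScienceAsia* **44**, 34–9.
5. Lieder F (2021) On the convergence rate of the Halpern-iteration. *Optim Lett* **15**, 405–18.
6. Lu H, Yang J (2024) Restarted Halpern PDHG for linear programming. arXiv:2407.16144.
7. Borwein JM, Li G, Tam MK (2017) Convergence rate analysis for averaged fixed point iterations in common fixed point problems. *SIAM J Optim* **27**, 1–33.
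8. Jiang X (2026) Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming. arXiv:2607.08035.
9. Themelis A, Patrinos P (2019) SuperMann: A superlinearly convergent algorithm for finding fixed points of nonexpansive operators. *IEEE Trans Automat Control* **64**, 4875–90.
10. Xiao X, Li Y, Wen Z, Zhang L (2018) A regularized semi-smooth Newton method with projection steps for composite convex programs. *J Sci Comput* **76**, 364–89.
11. Charisopoulos V, Davis D (2024) A superlinearly convergent subgradient method for sharp semismooth problems. *Math Oper Res* **49**, 1678–709.
12. Mordukhovich BS, Yuan X, Zeng S, Zhang J (2023) A globally convergent proximal Newton-type method in nonsmooth convex optimization. *Math Program* **198**, 899–936.
13. Malitsky Y (2017) The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems. arXiv:1706.02602.
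14. Ryu EK, Liu Y, Yin W (2019) Douglas–Rachford splitting and ADMM for pathological convex optimization. *Comput Optim Appl* **74**, 747–78.
15. Andrews R, Carpentier J, Taylor A (2025) Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428.
16. Fiacco AV, McCormick GP (1968) *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley.
17. Morgan AP, Sommese AJ, Wampler CW (1992) A power series method for computing singular solutions to nonlinear analytic systems. *Numer Math* **63**, 391–409.
18. Stoer J, Wechs M, Mizuno S (1998) High order infeasible-interior-point methods for solving sufficient linear complementarity problems. *Math Oper Res* **23**, 832–62.
19. Basu S, Mohammad-Nezhad A (2024) On the complexity of analyticity in semi-definite optimization. *Adv Appl Math* **156**, 102670.
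20. Renegar J (1992) On the computational complexity of approximating solutions for real algebraic formulae. *SIAM J Comput* **21**, 1008–25.
21. Bauschke HH, Combettes PL (2017) *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edn, Springer.
22. Bierstone E, Milman PD (1988) Semianalytic and subanalytic sets. *Publ Math IHÉS* **67**, 5–42.
23. van den Dries L, Miller C (1996) Geometric categories and o-minimal structures. *Duke Math J* **84**, 497–540.
24. Pawłucki W (1984) Le théorème de Puiseux pour une application sous-analytique. *Bull Polish Acad Sci Math* **32**, 555–60.
25. Ortega JM, Rheinboldt WC (1970) *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press.
26. Brent R, Winograd S, Wolfe P (1973) Optimal iterative processes for root-finding. *Numer Math* **20**, 327–41.
27. Nemirovski AS, Yudin DB (1983) *Problem Complexity and Method Efficiency in Optimization*, Wiley.
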